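# Sample-Efficient RL for Mean-Field Games is PPAD-Hard Even When Planning is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, He and Krause (2024) learn a Nash equilibrium of a mean-field game from a model class $\mathcal M$ at the sample cost of $\log|\mathcal M|$ single-agent problems. Their algorithm takes exponential time, and they propose a faster heuristic that solves the candidate games one at a time. We prove that their guarantee is attainable in time polynomial in $|\mathcal M|$ and the other parameters if and only if PPAD has randomized polynomial-time algorithms. Our hard classes have horizon three and two actions, and every candidate is solved by two best-response steps. On these classes $O(\epsilon^{-2}\log|\mathcal M|)$ trajectories suffice, yet a learner that uses $o(\epsilon^{-2}|\mathcal M|)$ must deploy a policy encoding the solution of a PPAD-complete problem. If the learner can solve any $k$ candidates jointly, the threshold becomes $\tilde\Theta(\epsilon^{-2}|\mathcal M|/k)$. The lower bound is unconditional for the heuristic and for subexponential black-box learners. A similar gap holds when the transitions are affine in the density.

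## 1. Introduction

Mean-Field Games (MFGs) describe large populations whose members interact through the population's state density. To learn an unknown MFG, a controller must decide which policies the population should play while data is collected. The set of reachable densities is too large to cover, so this choice governs the sample complexity.

Huang, He and Krause (2024), henceforth HHK, showed that $\log_2|\mathcal M|+1$ well-chosen population policies are enough. Each one either is an approximate Nash Equilibrium (NE) or allows a single-agent subroutine to discard half of the candidate models. The cost of this subroutine is controlled by their Partial Model-Based Eluder Dimension (P-MBED). Finding the policies, however, involves a search over an exponentially large cover of the policy space.

Some computational difficulty is expected, since solving one known MFG is already PPAD-complete (Yardim, Goldman and He, 2024). HHK therefore assume an oracle for the equilibria of the candidates, and give a polynomial-time heuristic that calls it $|\mathcal M|$ times. They leave open when efficient algorithms with guarantees exist. In single-agent RL, enumerating the class and running dynamic programming suffice to implement their method. This suggests the question:

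> **If every candidate game is easy to solve, and there is time to enumerate them all, can an MFG be learned from few samples?**

We show that the answer is no, unless PPAD is easy. Our contributions are as follows.

- In Sec. 3, we introduce *committee oracles*, which solve $k$ candidates jointly. They interpolate between planning in one model and the bridge policy of HHK.
- In Sec. 4, we prove an exponential gap between efficient and unrestricted learners. With an NE oracle, efficient learners need $\Omega(|\mathcal M|/\epsilon^2)$ trajectories where $O(\log|\mathcal M|/\epsilon^2)$ suffice. With a committee oracle, they need $\Omega(|\mathcal M|/(k\epsilon^2))$.
- In Sec. 5, we extend the gap to models given by explicit tables of pairwise interactions, with P-MBED at most two.
- In Sec. 6, we give an algorithm that matches the lower bound up to logarithms for every $k$. It also shows that an algorithm for PPAD would remove the gap, so the complexity assumption is necessary.

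### 1.1 Related Work

**Mean-Field Games.** HHK and Huang, Yardim and He (2024) give sample complexity upper bounds without efficient implementations. The exponential lower bound in HHK concerns mean-field control. The closest hardness result is that of Yardim, Goldman and He (2024). It concerns planning in one known game, so it does not apply when the candidates are easy or an NE oracle is supplied. To our knowledge, no tradeoff between samples and computation was known in that setting.

**Statistical-Computational Gaps.** Decatur, Goldreich and Ron (1999) showed that extra samples can replace computation, using rarely observed hints. Our construction has the same flavor. Gaps in RL were proved by Kane et al. (2022) and Golowich, Moitra and Rohatgi (2024). Their classes are too large to enumerate, whereas ours is listed in the input. Our contrast between $|\mathcal M|$ and $\log|\mathcal M|$ also parallels the one between proper and improper equivalence queries (Angluin, 1988).

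**Hard Fixed-Point Problems.** Our main tool adapts the path embedding of Hirsch, Papadimitriou and Vavasis (1989), combined with error-correcting codes as in Rubinstein (2016). We need each individual payoff to be Lipschitz in the average change of the population, with a constant ratio of Lipschitz constant to accuracy. The bounds of Goldberg and Katzman (2021) for Lipschitz games require this ratio to grow, so we prove the variant we need.

## 2. Background

**Notations.** We write $m=|\mathcal M|$, $[m]=\{1,\dots,m\}$ and $[t]^+=\max\{t,0\}$. The all-ones vector is $\mathbf 1$. Tildes on $O$ and $\Theta$ hide logarithmic factors.

### 2.1 Mean-Field Games

We use the setting of HHK. A model $M$ has $S$ states, $A$ actions, horizon $H$ and kernels $P_{M,h}(\cdot|s,a,\mu)$. The initial density $\mu_1$ and the rewards $r_h(s,a,\mu)\in[0,1/H]$ are known. When the population follows a Markov policy $\pi$, its density evolves by
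$$\mu^\pi_{M,h+1}=\sum_{s,a}\mu^\pi_{M,h}(s)\,\pi_h(a|s)\,P_{M,h}(\cdot|s,a,\mu^\pi_{M,h}).$$

Freezing these densities gives an ordinary MDP $M(\pi)$. Let $J_M(\tilde\pi;\pi)$ be the return of $\tilde\pi$ in $M(\pi)$, and let $Q_{M,h}(s,a;\pi)\in[0,1]$ be the *optimal* action values of $M(\pi)$. The NE-gap is
$$\mathcal E_M(\pi)=\max_{\tilde\pi}J_M(\tilde\pi;\pi)-J_M(\pi;\pi),$$
and $\pi$ is an $\epsilon$-NE if $\mathcal E_M(\pi)\le\epsilon$.

**Assumption A (Realizability).** The true model $M^*$ belongs to $\mathcal M$.

**Assumption B (Lipschitz Continuity).** Kernels and rewards are respectively $L_T$- and $L_r$-Lipschitz in $\mu$, in the $\ell_1$ norm, on the whole simplex.

A query $(\tilde\pi,\pi)$ returns one trajectory of $\tilde\pi$ in $M^*(\pi)$. We then say that $\pi$ is *deployed*. A learner *solves $\mathcal M$ with $T$ trajectories* if it makes at most $T$ queries and, for every $M^*\in\mathcal M$, outputs an $\epsilon$-NE with probability at least $2/3$.

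Let $\Delta^\pi_h(M,M';s,a)$ be the $\ell_1$ distance between the step-$h$ kernels of $M(\pi)$ and $M'(\pi)$ at $(s,a)$.

**Definition 2.1 (P-MBED; HHK).** $\dim_{\rm PE}(\mathcal M,\epsilon')$ is the maximum, over $\pi$ and $h$, of the length of a sequence $(s^t,a^t)$ such that for every $t$, some $M,M'\in\mathcal M$ satisfy
$$\sum_{t'<t}\Delta_h^\pi(M,M';s^{t'},a^{t'})^2\le\epsilon'^2\quad\text{and}\quad\Delta^\pi_h(M,M';s^t,a^t)>\epsilon'.$$

**Theorem 2.2 (Model Elimination; HHK, Thm. 4.2).** The procedure `ModelElim` takes a policy $\pi$, a set $\mathcal V\subseteq\mathcal M$ containing $M^*$, and parameters $\tilde\epsilon,\delta$. With probability at least $1-\delta$, it returns a subset of $\mathcal V$ that contains $M^*$ and whose members $M$ satisfy
$$\max_{\tilde\pi}\ \mathbb E_{\tilde\pi,M^*(\pi)}\sum_h\Delta^\pi_h(M,M^*;s_h,a_h)\le\tilde\epsilon.\tag{1}$$
It uses $\tilde O(H^5\tilde\epsilon^{-2}\dim_{\rm PE}(\mathcal M,\epsilon')\log^2(m/\delta))$ trajectories, where $\epsilon'=\Theta(\tilde\epsilon H^{-2}(1+L_T)^{-H})$.

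We fix $\tilde\epsilon=\epsilon/(16H(1+L_rH))$ and write $N_{\rm elim}$ for this cost. The main bound of HHK is $O(N_{\rm elim}\log m)$.

### 2.2 Computational Model

The input lists all $m$ models, as programs that evaluate kernels and rewards at rational densities in polynomial time. A randomized learner is *efficient* if its running time is polynomial in the input length and in $m,S,A,H,L_T,L_r,1/\epsilon,\log(1/\delta)$. Polynomially many bits of precision suffice, because an error in a density grows by a factor of at most $(1+L_T)^H$.

`ModelElim` is efficient, since its optimization step is one dynamic program per pair of models. In single-agent RL, one call followed by planning in a surviving model is therefore an efficient learner.

An END-OF-LINE instance is a directed graph on $\{0,1\}^n$ with in- and out-degrees at most one, in which $0^n$ has a successor but no predecessor. Circuits answer *look-ups*, which return the neighbors of a vertex. A *solution* is another vertex whose in- and out-degrees differ. This problem is PPAD-complete (Papadimitriou, 1994). We say that *PPAD is easy* if it has a randomized polynomial-time algorithm.

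## 3. Committee Oracles

Call $\pi$ *$\xi$-greedy* for $Q$ if, for all $h$ and $s$,
$$\max_aQ_h(s,a)-\sum_a\pi_h(a|s)Q_h(s,a)\le\xi.$$
For a nonempty set $C$ of models, let $Q_{C,h}(s,a;\pi)$ be the lower median of the values $Q_{M,h}(s,a;\pi)$ over $M\in C$.

**Definition 3.1 (Committee Oracle).** A $(k,\xi)$-oracle receives $C\subseteq\mathcal M$ with $1\le|C|\le k$, and returns a policy $\pi$ that is $\xi$-greedy for $Q_C(\cdot\,;\pi)$. A learner using it must succeed whichever valid answers it receives.

For $k=1$ this is an approximate NE oracle. For $k=m$ it will take the place of the bridge policy of HHK.

**Proposition 3.2.** A valid answer always exists, and finding one for a given $\xi>0$ is in PPAD. A deterministic policy $\pi$ that is $\xi$-greedy for $Q_M(\cdot\,;\pi)$ for every $M\in C$ is a valid answer.

In our lower bound the answers are of this last, unanimous kind. The bound therefore does not depend on the choice of the median.

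## 4. Hardness of Sample-Efficient Learning in MFGs

### 4.1 Main Results

In our models only the first action matters. We call the initial states where it matters *decision states*, and identify policies that agree on them. Such a model is *two-round solvable* if its decision states split into two groups with the following properties.

1. Each state in the first group has an action that is strictly best whatever the population does.
2. Each state in the second group has an action that is strictly best whenever the first group plays those actions.

The NE is then unique, and two best-response steps reach it from any policy.

**Theorem 4.1.** There are constants $\epsilon_0,c_0>0$ with the following property. Given an END-OF-LINE instance on $\{0,1\}^n$, integers $1\le k\le m/6$, and rationals $\epsilon\in(0,\epsilon_0]$ and $\xi\in(0,1/m]$, one can construct a class $\mathcal M$ of $m$ models and an auxiliary model $M_0$, in time polynomial in $m$ and the input length, such that:

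- **(a)** $H=3$, $A=2$, $S=O(n+k\log m)$, $L_r=0$ and $L_T=O(\epsilon)$. At every scale, $\dim_{\rm PE}\le\lceil\log_2m\rceil+1$.
- **(b)** Every model in $\mathcal M$ is two-round solvable, and a $(k,\xi)$-oracle can be implemented in polynomial time.
- **(c)** No policy is an $\epsilon$-NE of more than $k$ models.
- **(d)** Some learner solves $\mathcal M$ with $O(\epsilon^{-2}\log m)$ trajectories, deploying a single policy.
- **(e)** Suppose a learner solves $\mathcal M$ with $c_0m/(k\epsilon^2)$ trajectories. When run against $M_0$, with probability at least $1/3$ it deploys a policy from which a solution of the instance can be decoded in polynomial time.

**The Difficulty Lies in Exploration.** Part (e) concerns the deployed policies. The obstruction thus remains if the learner has unlimited time after collecting its data. Since $M_0$ can be simulated, an efficient learner within this budget would make PPAD easy. Thm. 6.1 solves the same classes with $\tilde O(m/(k\epsilon^2))$ trajectories when $\xi\le\epsilon/6$, so the threshold is tight up to logarithms in $m$, $k$ and $\epsilon$.

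**Corollary 4.2 (Equivalence with PPAD).** The following are equivalent.

1. PPAD is easy.
2. An efficient learner attains the bound $O(N_{\rm elim}\log m)$ of HHK on all classes.
3. For some constants $b,\nu>0$, an efficient learner with an exact NE oracle solves the classes of Thm. 4.1 with $k=1$ using $O((S/\epsilon)^b\,m^{1-\nu})$ trajectories.

So saving any fixed power of $m$ is as hard as reaching polylogarithmic dependence. Two further consequences need no complexity assumption.

**Corollary 4.3 (Unconditional Bounds).** Consider the classes of Thm. 4.1 with $k=1$.

1. A learner that deploys only equilibria of candidate models needs more than $c_0m/\epsilon^2$ trajectories. This includes the heuristic of HHK (their Alg. 7).
2. Let $n\ge\log_2m$. Suppose a learner accesses the class only through kernel evaluations and an NE oracle, and solves all these classes with $c_0m/\epsilon^2$ trajectories. Then its worst-case total number of evaluations and trajectories is $2^{\Omega(S)}$.

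**Remark on Margins.** At some densities, the first-round dominant actions win by a margin of only $\Theta(\epsilon\xi)$. A planner sees this margin, but a learner cannot afford to estimate it. Small margins are unavoidable in a two-round example, since otherwise the learner could estimate both best responses by single-agent RL.

### 4.2 Construction and Proof Sketch

#### 4.2.1 A Hard Base Game

We use a binary linear code with block length $D$ proportional to the message length. It has polynomial-time encoding, and polynomial-time decoding from $\kappa D$ errors for a rational constant $\kappa\in(0,1/2)$ (Justesen, 1972). The message length is $\max\{n+2,\ k\lceil\log_2m\rceil\}$, and shorter messages are padded with zeros. We write codewords $\mathsf c(\cdot)$ over $\{\pm1\}$, so that the zero message has codeword $\mathbf 1$.

For $y\in[-1,1]^D$, define a scaled distance and a family of ramps:
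$$\operatorname{dist}(y,c)=\frac{6}{\kappa D}\|y-c\|_1,\qquad\lambda_j(t)=\min\{1,[j+1-t]^+\}.$$
Thus $\lambda_j(t)=1$ for $t\le j$, and $\lambda_j(t)=0$ for $t\ge j+1$. Each sign disagreement contributes at least $1$ to $\|y-c\|_1$. Hence:

> **(U)** At most one codeword is within distance $6$ of $y$, and it can be found in polynomial time.

A coordinate $y_j\in[-1,1]$ represents the mean of a $\pm1$ action, which earns payoff $y_jf_j$ in a *field* $f$. The *regret* of a block of coordinates is the average of $|f_j|-y_jf_j$ over the block.

The base game has six blocks: two scalars $\theta=(\theta_1,\theta_2)$ and four *registers* $x^0,\dots,x^3\in[-1,1]^D$. We write $x=(\theta,x^0,\dots,x^3)$ and use the norm $\|\theta\|_1+\frac1D\sum_\ell\|x^\ell\|_1$. Let $\gamma=\kappa/25$.

**Lemma 4.4 (Hard Field).** There are a field $v(x)$ with entries in $[-5,5]$ and a function $\chi(x)\in[0,1]$ such that:

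1. $\chi$ and each entry of $v$ are $O(1)$-Lipschitz. Together they can be evaluated in polynomial time with four look-ups.
2. If every block of $x$ has regret at most $\gamma$ in $v(x)$, then $\chi(x)=1$.
3. If $\chi(x)>0$, one of the vertices looked up is a solution. Also, $\chi(\mathbf 1)=0$.

#### 4.2.2 Making Each Candidate Easy

We add a seventh block, the *key* $y\in[-1,1]^D$. Encode a nonempty set $C\subseteq[m]$ of size at most $k$ by listing the numbers $i-1$, for $i\in C$, in binary and in increasing order. Repeat the last number until there are $k$ entries. Write $\mathsf c(i)=\mathsf c(\{i\})$, and let
$$\beta_i(y)=\max_{C\ni i}\lambda_1\big(\operatorname{dist}(y,\mathsf c(C))\big).$$
By (U), each $y$ has $\beta_i(y)>0$ for at most $k$ indices. Model $M_i$ uses the field
$$F^i_{\rm base}=(1-\beta_i(y))\,v(x)+\beta_i(y)\,\mathbf 1,\qquad F^i_{\rm key}=\max\{\chi(x),\xi\}\,\mathsf c(i).\tag{2}$$
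The auxiliary model uses $F^0_{\rm base}=v(x)$ and $F^0_{\rm key}=0$.

In $M_i$ the key $\mathsf c(i)$ is dominant, and playing it switches the hard game off. This makes planning easy. A learner who does not know $i$ can try keys, but each key tests at most $k$ models. Alternatively, it can deploy a point with $\chi(x)>0$, where all models may reveal their identities. Such a point encodes a solution. Appx. A and B give the full proofs.

## 5. Hardness with Pairwise Interactions

The kernels above run a decoder. The gap also occurs for *affine* models, where
$$P_h(\cdot|s,a,\mu)=\sum_{s'}\mu(s')\,K_h(\cdot|s,a,s')$$
for an explicit table $K_h$. Here an agent meets a random partner $s'\sim\mu$ and moves according to the table. In particular, $L_T\le1$.

**Theorem 5.1.** Given an $n\times n$ bimatrix game with payoffs in $[0,1]$ and $n\ge2$, and an integer $m\ge\max\{n,6\}$, one can construct $m$ affine models and an auxiliary affine model $M_0$, in time polynomial in $m$ and the input length, such that:

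- **(a)** $H=O(n^3\log m)$, $S=O(m+n^3\log m)$, $A=m$ and $L_r=0$. At every scale, $\dim_{\rm PE}\le2$.
- **(b)** Each of the $m$ models is two-round solvable.
- **(c)** Let $\epsilon=1/(2000nH)$, and suppose a learner solves the class with $m/12$ trajectories. When run against $M_0$, with probability at least $1/3$ it deploys a policy containing a $1/n$-approximate NE of the bimatrix game.

Finding such a bimatrix equilibrium is PPAD-complete (Chen, Deng and Teng, 2009). On these classes the bound of HHK is a fixed polynomial in $n$ and $\log m$, while $m$ can be any power of $n$.

The proof, in Appx. C, replaces $\chi$ by a subpopulation of inspectors who test the equilibrium conditions through random meetings.

## 6. A Matching Algorithm

The following algorithm keeps the elimination scheme of HHK. It replaces their two branches and their policy cover by one committee query per round.

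> **Algorithm 1: Elimination with Committees**
>
> 1. Set $\mathcal V\leftarrow\mathcal M$.
> 2. Choose $C\subseteq\mathcal V$ of size $\min\{k,|\mathcal V|\}$. Let $\pi$ be the oracle's answer for $C$.
> 3. Set $\mathcal V\leftarrow\texttt{ModelElim}(\pi,\mathcal V,\tilde\epsilon,\delta/m)$.
> 4. If $|C\cap\mathcal V|\ge\frac34|C|$, return $\pi$. Otherwise go to Line 2.

**Theorem 6.1.** Under Assump. A and B, given a $(k,\xi)$-oracle with $\xi\le\epsilon/(2H)$, Alg. 1 is efficient. With probability at least $1-\delta$, it returns an $\epsilon$-NE using $O(N_{\rm elim}(m/k+\log k))$ trajectories.

The next result shows that two rounds of dominance cannot be reduced to one in our lower bounds. A dominant policy corresponds to a constant map $B_M$.

**Proposition 6.2.** Suppose every $M\in\mathcal M$ comes with an efficiently computable map $B_M$ on policies such that:

- $B_M(\pi)$ is $\frac{\epsilon}{8H}$-greedy for $Q_M(\cdot\,;\pi)$ for every $\pi$;
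- $B_M$ contracts the norm $\max_{h,s}\|\cdot\|_1$ by a fixed factor below one.

Then an efficient learner finds an $\epsilon$-NE with probability at least $1-\delta$ using $O(N_{\rm elim}H\epsilon^{-1}\log m)$ trajectories.

## 7. Conclusion

An MFG costs logarithmically many single-agent problems when computation is unrestricted. Unless PPAD is easy, an efficient learner must pay for nearly $|\mathcal M|$ of them in the worst case, even if each candidate is solved by two best responses. Solving $k$ candidates jointly saves a factor of $k$ and no more, up to logarithms. We leave open whether the gap occurs for two-round solvable affine models with constant horizon, and whether it occurs for natural distributions over classes.

## References

- Angluin, D. Queries and concept learning. *Machine Learning*, 1988.
- Babichenko, Y. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 2016.
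- Chen, X., Deng, X., and Teng, S.-H. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.
- Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. *SIAM Journal on Computing*, 1999.
- Etessami, K. and Yannakakis, M. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 2010.
- Goldberg, P. W. and Katzman, M. J. Lower bounds for the query complexity of equilibria in Lipschitz games. arXiv:2107.03898, 2021.
- Golowich, N., Moitra, A., and Rohatgi, D. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
- Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
- Huang, J., He, N., and Krause, A. Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*, 2024. arXiv:2402.05724.
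- Huang, J., Yardim, B., and He, N. On the statistical efficiency of mean-field reinforcement learning with general function approximation. *AISTATS*, 2024.
- Justesen, J. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 1972.
- Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
- Papadimitriou, C. H. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 1994.
- Rubinstein, A. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- Yardim, B., Goldman, A., and He, N. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.

## Outline of the Appendix

- Appx. A: The hard field (Lem. 4.4).
- Appx. B: The main lower bound and its corollaries.
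- Appx. C: The lower bound for affine models.
- Appx. D: Committee oracles and the upper bounds.

## A. Proof of Lemma 4.4

### A.1 Definition of the Field

**Nodes.** Replace each non-isolated vertex $z$ by a path $(z,0)\to(z,1)\to(z,2)\to(z,3)$. Replace each edge $z\to z'$ by $(z,3)\to(z',0)$. The *color* of the node $(z,\ell)$ is $\ell\in\mathbb Z_4$, so colors increase by one along edges.

Write $u^+$ and $u^-$ for the successor and predecessor of a node $u$. The origin is $o=(0^n,0)$, and $\mathsf c(o)=\mathbf 1$. An *end* is a node other than $o$ that lacks a successor or a predecessor. The vertex of an end is a solution.

**Distances.** Color $\ell$ is associated with register $x^\ell$ and with one side of the square $[-1,1]^2$. The scaled distances from $\theta$ to the sides are
$$(d_0,d_1,d_2,d_3)=10\,(1-\theta_1,\ 1-\theta_2,\ 1+\theta_1,\ 1+\theta_2).$$
They satisfy $d_\ell+d_{\ell+2}=20$. For a node $u$ of color $\ell$, let $e_u=\operatorname{dist}(x^\ell,\mathsf c(u))$ and
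$$\rho_u=\max\big\{d_\ell,\ e_u,\ \min\{e_{u^+},10-d_{\ell+1}\},\ \min\{e_{u^-},10-d_{\ell-1}\}\big\}.$$
Terms for missing neighbors are omitted. So $\rho_u$ is small when $\theta$ is near side $\ell$, register $\ell$ holds $u$, and, near a corner, the adjacent register holds the neighbor of $u$.

Call $u$ *active* if $\rho_u<5$. Put
$$\rho=\min\{5,\min_u\rho_u\},\qquad\chi=\max_{u\text{ an end}}\lambda_5(e_u).$$

**Register field.** Let $W_u$ contain $\mathsf c(u^-),\mathsf c(u),\mathsf c(u^+)$ in registers $\ell-1,\ell,\ell+1$. It is zero in the fourth register and in the register of any missing neighbor. The field on the four registers is
$$\sum_u\lambda_2(\rho_u)W_u+(1-\lambda_2(\rho))\,\mathbf 1.$$

**Scalar field.** Write $(p,q)^\perp=(-q,p)$, and let
$$\tau=6\lambda_1(\rho)-3,\qquad\hat\theta=\big(\theta_1,\ \theta_2+\lambda_4(\rho_o)[-\theta_2]^+\big).$$
The field on $\theta$ is
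$$f=\lambda_3(\rho)\,(\hat\theta+\tau\hat\theta^\perp)+(1-\lambda_3(\rho))\,(1,-3).$$
As in Hirsch et al. (1989), it pushes forward near the path, backward farther out, and in a default direction elsewhere.

### A.2 Proof of Parts 1 and 3

By (U), at most one node of each color has $e_u\le6$. We find these nodes by decoding the registers, and we find their neighbors with one look-up each. No other node contributes a term to $v$ or $\chi$. This proves the evaluation claim and shows that $\chi>0$ exposes a solution. At $x=\mathbf 1$, every register decodes to $o$, so $\chi=0$.

At most four terms of the sum over $u$ are nonzero at any point, so register entries lie in $[-5,5]$. Also $\|\hat\theta\|_\infty\le1$, so $\|f\|_\infty\le4$.

Every $e_u$ and $\rho_u$ is Lipschitz with constant $\max\{10,6/\kappa\}$, and hence so are $\rho$ and $\chi$. Comparing two points involves at most eight nonzero terms of the sum. The remaining operations are a fixed number of sums and products of bounded Lipschitz functions. This proves the Lipschitz claim.

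### A.3 Proof of Part 2

An active end gives $\chi=1$. Suppose, then, that every block has regret at most $\gamma$ and that no end is active. We derive a contradiction from two observations.

**(O1)** *If a register's field is $\alpha c$, with $\alpha\ge1$ and $c$ a codeword, then the register is at distance less than $1$ from $c$.* Its regret equals $\alpha\|x^\ell-c\|_1/D$, so the distance is at most $6\gamma/\kappa<1$.

**(O2)** *Any two distinct active nodes are neighbors.* Their colors differ by (U), and they are not opposite because $d_\ell+d_{\ell+2}=20$. Let $u$ and $w$ therefore have colors $\ell$ and $\ell+1$. Since $u$ is not an end, $u^+$ exists. Since $d_{\ell+1}<5$, the inequality $\rho_u<5$ forces $e_{u^+}<5$. As $e_w<5$ too, (U) gives $w=u^+$.

The two scalar regrets sum to $G=\|f\|_1-\langle f,\theta\rangle$, so $G\le2\gamma<1/25$.

**Case 1: $o$ is active and $\theta_2<0$.** Here $d_1>10$, so $o^+$ is inactive. By (O2), $o$ is the only active node, and $\rho=\rho_o=\max\{d_0,e_o\}$. Register $0$ has field $\mathbf 1$, so $e_o<1$ by (O1).

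Either $\rho\le4$ and $\hat\theta=(\theta_1,0)$, or $\lambda_3(\rho)=0$. In both situations,
$$f=\lambda_3(\rho)\,\theta_1\,(1,\tau)+(1-\lambda_3(\rho))\,(1,-3).$$
Since $d_0<5$, we have $\theta_1>1/2$ and hence $f_1>1/2$. Then $d_0\le20G<1$, so $\rho<1$. It follows that $f_2=3\theta_1>3/2$. With $\theta_2<0$, this gives $G>3/2$, a contradiction.

In the remaining cases we assume that Case 1 does not hold. In particular, $\hat\theta=\theta$.

**Case 2: $\rho\le1$ or $2\le\rho\le3$.** Now $f=\theta\pm3\theta^\perp$. Thus $\|f\|_1\ge2\|\theta\|_1$ and $\langle f,\theta\rangle=\|\theta\|_2^2\le\|\theta\|_1$. Some $d_\ell$ is at most $3$, so $G\ge\|\theta\|_1\ge0.7$, a contradiction.

**Case 3: $1<\rho<2$.** Let $u$, of color $\ell$, attain $\rho_u=\rho$. In the register field, $W_u$ has coefficient one and the default term vanishes. By (O2), any other contributing $W_w$ agrees with $W_u$ wherever both are nonzero. So (O1) gives $e_w<1$ for every existing $w\in\{u^-,u,u^+\}$.

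Since $f=\theta+\tau\theta^\perp$, we have $\|f\|_1\ge\|\theta\|_2>0.8$. Also $G\ge(1-\|\theta\|_\infty)\|f\|_1$. Hence some side $\ell'$ satisfies $d_{\ell'}\le12.5\,G<1$.

We have $\ell'\ne\ell+2$, because $d_{\ell+2}>18$. If $u=o$, then $\theta_2\ge0$, so also $\ell'\ne\ell-1$. Thus some existing $w\in\{u^-,u,u^+\}$ has color $\ell'$.

Each neighbor of $w$ either belongs to $\{u^-,u,u^+\}$ or has color $\ell+2$. In the latter case its term in $\rho_w$ is at most $10-d_{\ell+2}<0$. Every term of $\rho_w$ is therefore below one, which contradicts $\rho>1$.

**Case 4: $\rho>3$.** Every register has field $\mathbf 1=\mathsf c(o)$. By (O1) and (U), $e_o<1$ and no node other than $o$ is active.

If $o$ is active, then $\theta_1>1/2$ and $\theta_2\ge0$. Since $\tau=-3$,
$$f_2=\lambda_3(\rho)(\theta_2-3\theta_1)-3(1-\lambda_3(\rho))\le-\tfrac12.$$
This gives $G\ge1/2$, a contradiction.

If $o$ is inactive, then $\rho=5$ and $f=(1,-3)$. Hence $G=(1-\theta_1)+3(1+\theta_2)$. This forces $d_0<1$ and $\theta_2<0$, so $\rho_o=\max\{d_0,e_o\}<1$, again a contradiction. ∎

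## B. Proofs for Results in Sec. 4

### B.1 Proof of Theorem 4.1

**The models.** The initial states are the $2+5D$ coordinates $j$ of $(x,y)$. Each of the seven blocks has initial mass $1/7$, spread uniformly over its coordinates. The actions are $\pm1$. At step 1, action $a$ takes $j$ to the state $(j,a)$.

For any density $\mu$, define $p(\mu)=(x,y)$ by clipping
$$\frac{\mu(j,+1)-\mu(j,-1)}{\mu_1(j)}$$
to $[-1,1]$. At step 2 under a policy $\pi$, the entry $p_j$ is the mean action of $\pi$ at $j$. We identify $\pi$ with $(x,y)$.

Let $\eta=210\epsilon/\gamma$ and $\epsilon_0=\gamma/420$, so that $\eta\le1/2$. At step 2 of $M_i$, for $0\le i\le m$, the state $(j,a)$ moves to $\mathsf{win}$ with probability
$$\tfrac12\Big(1+\tfrac{\eta}{5}\,a\,F^i_j(p(\mu))\Big).\tag{3}$$
All other transitions go to $\mathsf{lose}$. The only reward is $1/3$, paid at $\mathsf{win}$ in step 3.

A deviator with mean actions $\tilde p$ has return $\frac16+\frac\eta{30}\sum_j\mu_1(j)\tilde p_jF^i_j(x,y)$. Consequently,
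$$\mathcal E_{M_i}(x,y)=\frac{\epsilon}{\gamma}\cdot\big(\text{sum of the seven block regrets in }F^i(x,y)\big).\tag{4}$$

**Part (a).** We have $\sum_j\mu_1(j)|p_j(\mu)-p_j(\mu')|\le\|\mu-\mu'\|_1$. By Lem. 4.4 and (2), each $F_j^i(p(\mu))$ is $O(1)$-Lipschitz in $\mu$. Hence $L_T=O(\eta)=O(\epsilon)$. The claims on $H,A,S,L_r$ are immediate.

For P-MBED, only step 2 matters, and the density at that step is the same in all models. Fix a policy and a sequence as in Def. 2.1.

By (U), the numbers $\beta_i(y)$ take at most two values. The models thus fall into at most two groups, each with identical kernels on all base states. Once a base state occurs in the sequence, any two models from different groups differ there by more than $\epsilon'$. So no second base state can occur.

At a key state $(j,a)$, the distance between $M_i$ and $M_{i'}$ is a fixed number times the indicator of $\mathsf c(i)_j\ne\mathsf c(i')_j$. If any key state occurs, this number exceeds $\epsilon'$. Each key coordinate in the sequence must then separate two codewords that agree on all earlier key coordinates. Read as bits, these coordinates are $\mathbb F_2$-linear functions of the bits of $i-1$, so they must be linearly independent. There are thus at most $\lceil\log_2m\rceil$ of them.

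**Part (b).** The key field in $M_i$ is always a positive multiple of $\mathsf c(i)$. When $y=\mathsf c(i)$, the base field is $\mathbf 1$. So $M_i$ is two-round solvable, with NE $(\mathbf 1,\mathsf c(i))$.

For a committee $C$, return $(\mathbf 1,\mathsf c(C))$. In each $M_i$ with $i\in C$, the base field is $\mathbf 1$. The key field is $\xi\mathsf c(i)$, because $\chi(\mathbf 1)=0$. This deterministic policy is therefore $\xi$-greedy for every member, and Prop. 3.2 applies.

**Part (c).** We show that
$$\mathcal E_{M_i}(x,y)\le\epsilon\quad\Longrightarrow\quad\beta_i(y)>0.\tag{5}$$
Suppose that the gap is at most $\epsilon$ and $\beta_i(y)=0$. By (4), every block has regret at most $\gamma$. The base field is $v(x)$, so $\chi(x)=1$ by Lem. 4.4. The key field is then $\mathsf c(i)$, so $\operatorname{dist}(y,\mathsf c(i))\le6\gamma/\kappa<1$. This gives $\beta_i(y)=1$, a contradiction. Part (c) follows because at most $k$ indices have $\beta_i(y)>0$.

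**Part (d).** Deploy a policy that holds the codeword of an end in the register of its color. Then $\chi=1$. Let the deviator always play $+1$.

For a trajectory that starts at key coordinate $j$, put $Z_l=\mathsf c(l)_j$ after a win and $Z_l=-\mathsf c(l)_j$ after a loss. For other trajectories put $Z_l=0$. Distinct codewords differ in more than $2\kappa D$ places, so under $M_i$ and for $l\ne i$,
$$\mathbb E[Z_i-Z_l]=\frac{\eta}{35D}\sum_j\big(1-\mathsf c(i)_j\mathsf c(l)_j\big)\ge\frac{4\kappa\eta}{35}.$$
By Hoeffding's inequality and a union bound, after $O(\eta^{-2}\log m)$ trajectories the largest empirical mean identifies $i$ with probability at least $2/3$. Return $(\mathbf 1,\mathsf c(i))$.

**Part (e).** Stop the learner as soon as it asks to deploy a policy with $\chi(x)>0$, before answering that query. Let $\mathbb P_i$ be the law of the stopped run under $M_i$. Oracle answers depend only on the class, so they carry no information about $i$. Let $T$ be the trajectory budget.

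Every answered query has $\chi(x)=0$. Its laws under $M_0$ and $M_i$ differ only in the coin (3), whose means lie in $[1/4,3/4]$. The means differ by at most $\eta$ if $\beta_i(y)>0$, and by at most $\eta\xi$ otherwise.

We use $\operatorname{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(q'))\le(q-q')^2/(q'(1-q'))$ and the chain rule over the answered queries $t$:
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{16\eta^2}{3}\,\mathbb E_0\sum_t\big(\mathbb I[\beta_i(y_t)>0]+\xi^2\big).$$
Each $y_t$ has $\beta_i(y_t)>0$ for at most $k$ indices, and $\xi^2\le k/m$. The average divergence over $i$ is therefore at most $12\eta^2kT/m$. Pinsker's and Jensen's inequalities give
$$\frac1m\sum_i\operatorname{TV}(\mathbb P_0,\mathbb P_i)\le\sqrt{6\eta^2kT/m}\le\frac16$$
whenever $T\le m/(216k\eta^2)$. This condition defines $c_0$.

Let $E_i$ be the event that the run is stopped or that its output has $\beta_i>0$. By (5), $\mathbb P_i(E_i)\ge2/3$. On the other hand,
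$$\frac1m\sum_i\mathbb P_0(E_i)\le\mathbb P_0(\text{stopped})+\frac km.$$
Hence $\mathbb P_0(\text{stopped})\ge\frac23-\frac16-\frac16=\frac13$. A stopped run yields a solution by Lem. 4.4. ∎

### B.2 Proof of Corollary 4.2

**(1) implies (2).** By Prop. 3.2, an algorithm for PPAD implements an $(m,\epsilon/(2H))$-oracle. Repetition makes its failure probability negligible. Apply Thm. 6.1.

**(2) implies (3).** By Thm. 4.1(a), the bound in (2) is $\epsilon^{-2}\operatorname{polylog}(m/\epsilon)$ on these classes.

**(3) implies (1).** Given an END-OF-LINE instance, take $k=1$, $\epsilon=\epsilon_0$, $m=n^{\lceil(b+1)/\nu\rceil}$ and $\xi=1/m$. Then $S=O(n)$, so the learner uses $O(m/n)$ trajectories. For large $n$ this is below $c_0m/\epsilon^2$.

Simulate the learner against $M_0$, enforcing its time and sample limits, and answer NE queries with $(\mathbf 1,\mathsf c(i))$. This takes polynomial time. By Thm. 4.1(e), it finds a solution with probability at least $1/3$, up to negligible error from sampling with fair coins. Solutions can be checked, so repetition amplifies this probability. ∎

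### B.3 Proof of Corollary 4.3

Every candidate's NE has $x=\mathbf 1$, and hence $\chi=0$. A learner that deploys only these policies is never stopped. Part 1 thus follows from the proof of Thm. 4.1(e).

For Part 2 we use the standard random-path argument (cf. Babichenko, 2016). Let $\Lambda=\lfloor2^{n/2}\rfloor$. Take a path $0^n=z_0,z_1,\dots,z_\Lambda$ through uniformly random distinct vertices, and isolate all other vertices. The only solution is $z_\Lambda$.

Consider an algorithm that makes $q\le\Lambda/8$ look-ups, and reveal $z_0,\dots,z_t$ before its $t$-th look-up. Until it hits an unrevealed path vertex, the rest of the path is uniform among at least $2^n-2q$ vertices. The probability that it ever looks up $z_\Lambda$ is therefore at most $q\Lambda/(2^n-2q)\le1/6$.

Simulating the learner against $M_0$ costs four look-ups per kernel evaluation or trajectory query, and none per oracle call. On every instance, the simulation looks up a solution with probability at least $1/3$. So evaluations and trajectories together number more than $\Lambda/32$ in the worst case. Since $S=O(n)$, this is $2^{\Omega(S)}$. ∎

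## C. Proof of Theorem 5.1

**Populations.** Let the payoff matrices be $R^1,R^2$. There are four initial states, each of mass $1/4$: row, column, key and inspector. At step 1, agents of the first three kinds record their action in their state, and they keep it until the payoff step. For row and column agents, actions above $n$ count as $n$. No other action has any effect. A policy is thus a triple $(x,x',y)$ of distributions on $[n]$, $[n]$ and $[m]$.

For each of the $2n$ pure deviations $e$, let $G_e(a,b)\in[-1,1]$ be the deviator's gain at the profile $(a,b)$. Put
$$g_e=\mathbb E_{a\sim x,\,b\sim x'}\,G_e(a,b),\qquad g=\max_eg_e.$$
The pair $(x,x')$ is a $1/n$-approximate NE exactly when $g\le1/n$.

**Inspection.** For each $e$ in turn, an inspector performs $N=\lceil8192\,n^2\ln(4m)\rceil$ trials of two meetings each. If it meets a row agent holding $a$ and then a column agent holding $b$, it adds a random sign of mean $G_e(a,b)$ to a counter. Otherwise it adds a fair sign. The increments are independent, with mean $g_e/16$.

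The inspector ends in the state $\mathsf{pass}$ if the counter for every $e$ is at most $3N/(64n)$, and in $\mathsf{fail}$ otherwise. It stores one counter, one partner and one bit at a time, which takes $O(nN)$ states.

By Hoeffding's inequality, a counter deviates from its mean by $N/(64n)$ in a given direction with probability at most $1/(4m)$. The passing probability $q$ therefore satisfies
$$g\le\tfrac1{2n}\ \Rightarrow\ q\ge\tfrac12,\qquad g>\tfrac1n\ \Rightarrow\ q\le\tfrac1m.\tag{6}$$

**Announcement.** The next step has the only model-dependent table. In $M_i$, an inspector at $\mathsf{pass}$ moves to $\mathsf{flag}_i$. An inspector at $\mathsf{fail}$ moves there with certainty if its partner is a key agent holding $i$, and with probability $1/m$ otherwise. The remaining inspectors become idle. In $M_0$, all inspectors become idle.

The mass $\sigma_i$ of $\mathsf{flag}_i$ in $M_i$ satisfies
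$$\max\Big\{\frac1{4m},\frac{y_i}{16},\frac q4\Big\}\le\sigma_i\le\frac14\Big(q+\frac{y_i}4+\frac1m\Big).\tag{7}$$

**Payoff.** At the following step, any agent who meets $\mathsf{flag}_l$ moves to $(l,\mathsf{win})$ or $(l,\mathsf{lose})$. It wins exactly when it is a key agent holding $l$, or a row or column agent holding $1$.

All other meetings lead to $(0,\mathsf{win})$ or $(0,\mathsf{lose})$. A row agent holding $a$ who meets a column agent holding $b$ wins with probability $R^1_{ab}/8$. In the reverse meeting, the column agent wins with probability $R^2_{ab}/8$. Every other meeting loses.

A win pays $1/H$ at the last step, where $H=4nN+4$. The winning probabilities in $M_i$ are
$$\text{row }a:\ \tfrac1{32}(R^1x')_a+\sigma_i\,\mathbb I[a=1],\qquad\text{key }l:\ \sigma_i\,\mathbb I[l=i],\tag{8}$$
and symmetrically for columns.

**Part (a).** The size bounds follow from the construction. Before the announcement, all models have the same kernels and densities. At the announcement they differ at only two states, and neither can occur twice in a sequence from Def. 2.1.

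At the payoff step, the distance between $M_i$ and $M_{i'}$, for $i\ne i'$, is $\sigma_i+\sigma_{i'}+|\sigma_i-\sigma_{i'}|$ at every state-action pair. A sequence at this step therefore has length at most one. We take the last kernel to be constant. Hence $\dim_{\rm PE}\le2$.

**Part (b).** Since $\sigma_i>0$, key $i$ is strictly dominant. When $y_i=1$, we have $\sigma_i\ge1/16>1/32$. By (8), action $1$ is then strictly best for rows and columns.

**Part (c).** At an $\epsilon$-NE of $M_i$, each population's regret in winning probability is at most $4H\epsilon=1/(500n)$.

Suppose that $\sigma_i<1/(128n)$. Then (8) gives
$$g\le32\Big(\sigma_i+\frac1{500n}\Big)<\frac1{2n}.$$
By (6) and (7), $\sigma_i\ge1/8$, a contradiction. So $\sigma_i\ge1/(128n)$. The key regret is $\sigma_i(1-y_i)$, which forces $y_i>1/2$. No policy is therefore an $\epsilon$-NE of two models.

Stop the learner when it asks to deploy a policy with $g\le1/n$. For every answered query, (6) and (7) give $\sum_i\sigma_i\le1$. Trajectories under $M_0$ and $M_i$ can be coupled to agree unless the observed agent becomes a flag or meets one. This has probability at most $2\sigma_i$.

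Writing $\mathbb P_i$ for the law of the stopped run, we obtain for $T\le m/12$
$$\frac1m\sum_i\operatorname{TV}(\mathbb P_0,\mathbb P_i)\le\frac2m\,\mathbb E_0\sum_t\sum_i\sigma_i(\pi_t)\le\frac{2T}m\le\frac16.$$
Under $M_i$, with probability at least $2/3$ the run is stopped or outputs a policy with $y_i>1/2$. Averaging as in Appx. B.1 gives $\mathbb P_0(\text{stopped})\ge\frac23-\frac16-\frac1m\ge\frac13$. ∎

## D. Proofs for Results in Sec. 3 and 6

### D.1 Proof of Proposition 3.2

Using Euclidean projection onto the action simplex, define
$$\Phi(\pi)_h(\cdot|s)=\operatorname{Proj}\big(\pi_h(\cdot|s)+Q_{C,h}(s,\cdot\,;\pi)\big).$$
The densities are $H(1+L_T)^H$-Lipschitz in $\pi$. Dynamic programming, medians and projections preserve Lipschitz continuity. So $\Phi$ has a Lipschitz constant of polynomial bit length, and it can be evaluated to any requested number of bits in polynomial time.

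Extend $\Phi$ to a cube by first projecting onto the policy space. Brouwer's theorem gives a fixed point. For maps with the two properties above, finding a point that is moved by at most a given tolerance is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). Projecting such a point onto the policy space does not increase its Euclidean displacement.

Now let $p'=\operatorname{Proj}(p+q)$, where $p$ is a distribution and $q\in[0,1]^A$. For every distribution $u$, the projection inequality gives $\langle q,u-p'\rangle\le\langle p'-p,u-p'\rangle$. Hence
$$\langle q,u-p\rangle\le\langle q,p'-p\rangle+\langle p'-p,u-p'\rangle\le2\|p'-p\|_1.$$
A policy that $\Phi$ moves by at most $\xi/2$ in $\ell_1$ at every $(h,s)$ is therefore a valid answer.

For the last claim, let $a^*$ be the action of the deterministic policy at $(h,s)$. For every action $a$ and every $M\in C$, we have $Q_{M,h}(s,a;\pi)\le Q_{M,h}(s,a^*;\pi)+\xi$. Taking medians preserves this inequality. ∎

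### D.2 Proof of Theorem 6.1

Fix the deployed policy $\pi$ and omit it from the notation. Write $Q^*=Q_{M^*}$, and let $\mathbb E$ be expectation under $\pi$ in $M^*(\pi)$.

**Lemma D.1.** If $M$ satisfies (1), then for every $h$,
$$\mathbb E\max_a|Q_{M,h}(s_h,a)-Q^*_h(s_h,a)|\le\frac{\epsilon}{16H}.$$

*Proof.* Write $\Delta_h=\Delta_h^\pi(M,M^*;\cdot)$. The density recursion gives
$$\|\mu_{M,h+1}-\mu_{M^*,h+1}\|_1\le\|\mu_{M,h}-\mu_{M^*,h}\|_1+\mathbb E\,\Delta_h(s_h,a_h).$$
By (1), the densities differ by at most $\tilde\epsilon$ at every step. Let $e_h=|Q_{M,h}-Q^*_h|$. The Bellman equations give
$$e_h(s,a)\le L_r\tilde\epsilon+\Delta_h(s,a)+\mathbb E_{s'}\max_{a'}e_{h+1}(s',a'),$$
where $s'$ follows the kernel of $M^*(\pi)$.

Unroll this inequality along the Markov policy that follows $\pi$ before step $h$ and maximizes $e_{h'}$ at each step $h'\ge h$. By (1), the total is at most $(1+L_rH)\tilde\epsilon=\epsilon/(16H)$. ∎

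*Proof of Thm. 6.1.* Each round that does not return removes more than $|C|/4$ models. There are thus at most $m$ rounds, and also at most $O(m/k+\log k)$. All calls to `ModelElim` succeed with probability at least $1-\delta$. Condition on this event and consider the final round.

At any $(h,s,a)$, at least half of the committee's values lie weakly above the median, and at least half lie weakly below it. At most a quarter of the committee was removed. So at least $|C|/4$ survivors are at least as far from $Q^*$ as the median is. Pointwise,
$$|Q_C-Q^*|\le\frac4{|C|}\sum_{M\in C\cap\mathcal V}|Q_M-Q^*|.$$
By Lem. D.1, $\mathbb E\max_a|Q_{C,h}(s_h,a)-Q^*_h(s_h,a)|\le\epsilon/(4H)$.

The performance difference identity reads
$$\mathcal E_{M^*}(\pi)=\sum_h\mathbb E\big[\max_aQ^*_h(s_h,a)-Q^*_h(s_h,a_h)\big].\tag{9}$$
Since $\pi$ is $\xi$-greedy for $Q_C$, each term is at most $\xi+2\cdot\epsilon/(4H)\le\epsilon/H$. ∎

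### D.3 Proof of Proposition 6.2

Let $\xi=\epsilon/(8H)$, and start with $\mathcal V=\mathcal M$. The average $\bar B$ of the maps $B_M$ over $M\in\mathcal V$ is a contraction. Iterating it efficiently finds a policy $\pi$ within distance $\xi$ of $\bar B(\pi)$.

Run `ModelElim` at $\pi$ with failure probability $\delta/m$. Return $\pi$ if at most a fraction $\epsilon/(2H)$ of $\mathcal V$ is removed, and otherwise repeat. There are at most $m$ rounds, and at most $O(H\epsilon^{-1}\log m)$.

Consider one term of (9) in the final round. Replacing the action distribution $\pi_h(\cdot|s_h)$ by $\bar B(\pi)_h(\cdot|s_h)$ changes the term by at most $\xi$. The result is an average over models. By Lem. D.1, each survivor contributes at most $\xi+\epsilon/(8H)$. Each removed model contributes at most one. Therefore
$$\mathcal E_{M^*}(\pi)\le H\Big(2\xi+\frac{\epsilon}{8H}+\frac{\epsilon}{2H}\Big)<\epsilon.\qquad∎$$
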